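# Limits of sensitivity analysis for optimization problems with first order stochastic dominance constraints

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 90C15, 90C31, 90C34.

*Key words and phrases.* Stochastic programming, stochastic ordering, semi-infinite optimization, directional differentiability, Lipschitz stability, limit laws.

**Abstract**

We study problems with a first order stochastic dominance constraint on a compact interval. We assume a compact convex decision set, a continuously differentiable objective, a unique solution, and the differential uniform dominance condition. Dentcheva, Henrion and Ruszczyński expressed the directional derivative of the optimal value by dual utility functions, provided that a perturbation of size $t$ moves the solution by $O(t)$. We show that without this proviso the possible lower and upper derivatives with respect to the benchmark are exactly the ordered pairs of monotone, positively homogeneous Lipschitz functionals. Every such pair occurs with two variables, an affine outcome, and solutions that move by at most $t\,\omega(t)$, where $\omega(t)\to\infty$ arbitrarily slowly. For smooth data, translation equivariant functionals and nowhere dense active sets, the corresponding threshold is $\sqrt t$. We also construct one problem with almost normal, log-concave returns in which the sampled optimal value has a whole class of subsequential limit laws. For convex problems the proviso can be omitted.

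## 1 Introduction

First order stochastic dominance compares random outcomes through their tail probabilities: $X$ dominates $Y$ if $P[X\ge\eta]\ge P[Y\ge\eta]$ for every $\eta$. Optimization under this relation was studied in [5]. Given a random vector $V$, a continuous function $g$ and a benchmark $Y$, put
$$G(z,\eta)=P[g(z,V)\ge\eta],\qquad w(\eta)=P[Y\ge\eta],\qquad h=G-w .$$
With dominance required on an interval $[a,b]$, the model reads
$$\min f(z)\quad\text{s.t.}\quad h(z,\eta)\ge0\ \ \forall\eta\in[a,b],\qquad z\in Z\subset\mathbb R^n. \tag{1}$$
A change of the benchmark adds a bounded function $s$ to $w$ and leads to
$$\min f(z)\quad\text{s.t.}\quad h(z,\eta)\ge s(\eta)\ \ \forall\eta\in[a,b],\qquad z\in Z. \tag{2}$$

We assume throughout that (1) is *regular* (Definition 2.1). In particular, it has a unique solution $\hat z$, at which a constraint qualification holds. Let $\varphi(s)$ be the optimal value of (2) minus $f(\hat z)$. For $s$ in the space $\mathcal C$ of continuous functions on $[a,b]$ define
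$$D_-(s)=\liminf_{t\downarrow0}\frac{\varphi(ts)}t,\qquad D_+(s)=\limsup_{t\downarrow0}\frac{\varphi(ts)}t .$$
Let $\Lambda$ be the set of nonnegative measures $\lambda$ on the active set $\mathcal A=\{\eta\in[a,b]:h(\hat z,\eta)=0\}$ such that $\int\nabla_zh(\hat z,\eta)\,\lambda(d\eta)-\nabla f(\hat z)\in N_Z(\hat z)$. Their distribution functions are the dual utility functions. Dentcheva, Henrion and Ruszczyński [3, Cor. 3.8] obtained the formula
$$D_-(s)=D_+(s)=\max_{\lambda\in\Lambda}\int s\,d\lambda \tag{3}$$
under the additional hypothesis that the problems with right hand side $ts$ have solutions $z_t$ with
$$\|z_t-\hat z\|=O(t). \tag{4}$$

We determine how far (4) can be relaxed, and what remains of (3) without it. Call a functional $\rho:\mathcal C\to\mathbb R$ *admissible* if it is monotone, positively homogeneous and Lipschitz. Call it *translation equivariant* if $\rho(s+c)=\rho(s)+c$ for all constants $c$. Let $\omega(t)\to\infty$ as $t\downarrow0$, arbitrarily slowly.

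- The pairs $(D_-,D_+)$ of regular problems are exactly the admissible pairs $\rho_-\le\rho_+$. Each occurs with the outcome $y+V_0+xV_1$ and with $\|z_t-\hat z\|\le t\,\omega(t)$ (Theorem 3.3). Thus no bound of this form can replace (4). These examples have continuously differentiable data and unbounded returns.
- For twice continuously differentiable data, $o(\sqrt t)$ is known to suffice in (4). At the rate $\sqrt t\,\omega(t)$, every translation equivariant admissible pair on a given nowhere dense active set occurs, with a linear objective, bounded returns and infinitely smooth data (Theorem 3.4).
- If $a<0<b$, returns arbitrarily close to normal produce every admissible pair compatible with the linearized constraint (Theorem 3.5). For one such problem, the optimal value with a sampled benchmark has no limit law at the usual scale (Corollary 3.6).
- Under the convexity assumptions of [3, Thm. 3.3], formula (3) holds without (4) (Theorem 2.4).

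It has been known since Gauvin and Tolle [7] that a constraint qualification alone gives only two-sided estimates. In our notation these are $\min_\Lambda\int s\,d\lambda\le D_-(s)\le D_+(s)\le\max_\Lambda\int s\,d\lambda$; see [8] and [1, Sec. 4.3] for infinitely many constraints. Our examples therefore necessarily have many multipliers. Individual examples in which (3) fails, and corrected formulas under second order conditions, can be found in [1]. We are not aware of an earlier description of all possible derivatives. For convex models with dominance of second and higher order, directional differentiability and limit theorems were established by Dentcheva and Römisch [4].

We use the known idea of writing a monotone functional as a lower envelope of elementary ones [10, 2]. Our task is to produce such envelopes from the tail probabilities of a single affine family of random variables, at all small scales and close to $\hat z$. Corollary 3.6 is modelled on Doeblin's universal laws [6].

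Section 2 contains the properties shared by all regular problems and the conditions under which (3) holds. Section 3 contains the constructions.

## 2 Properties of the Derivatives

Functions on $[a,b]$ are measured in the supremum norm.

**Definition 2.1** Problem (1) is *regular* if $Z$ is convex and compact, $f$ is continuously differentiable, there is exactly one optimal solution $\hat z$, and the *differential uniform dominance condition* [3, Def. 2.5] holds at $\hat z$. This condition means that $w$ is continuous, that $G$ and $\nabla_zG$ are continuous in $(z,\eta)$ for $z$ near $\hat z$, and that some $z^1\in Z$ satisfies
$$\min_{a\le\eta\le b}\big\{h(\hat z,\eta)+\langle\nabla_zh(\hat z,\eta),z^1-\hat z\rangle\big\}>0 .$$

We need the following variant of the stability results in [3, Sec. 2].

**Lemma 2.2** *For a regular problem, $\varphi$ is finite and Lipschitz near $0$ in the space of bounded functions. Solutions of (2) exist for small $\|s\|$ and tend to $\hat z$ as $\|s\|\to0$.*

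**Proof.** By Definition 2.1 there is $c>0$ such that
$$h\big(z+\tau(z^1-z),\cdot\big)\ge(1-\tau)h(z,\cdot)+c\tau \tag{5}$$
for all $z\in Z$ near $\hat z$ and all small $\tau\ge0$. The choice $z=\hat z$ gives $\varphi(s)\le C\|s\|$. Each $h(\cdot,\eta)$ is upper semicontinuous [3, Lemma 2.2], so solutions exist. Their cluster points as $\|s\|\to0$ solve (1), and hence equal $\hat z$. Applying (5) to a solution of (2), with $\tau=2\|s-s'\|/c$, gives a point feasible for $s'$. Thus $\varphi(s')\le\varphi(s)+C\|s-s'\|$ for small $s,s'$. ∎

In particular, a violation of the constraints by $o(t)$ can be ignored when $\varphi(ts)$ is estimated from above up to $o(t)$.

**Proposition 2.3** *For a regular problem, $D_-$ and $D_+$ are admissible. If $\hat z\in\operatorname{int}Z$, then*
$$D_\pm\big(s+\langle\nabla_zh(\hat z,\cdot),d\rangle\big)=D_\pm(s)+\langle\nabla f(\hat z),d\rangle\qquad\forall d\in\mathbb R^n. \tag{6}$$

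**Proof.** Monotonicity and homogeneity follow from the definitions, and the Lipschitz property from Lemma 2.2. The trial points $z_t+td$ give "$\le$" in (6). The same inequality for $-d$ gives the converse. ∎

Parts (i) and (ii) of the next theorem are known [3, 1], and are included for comparison with Section 3.

**Theorem 2.4** *Let (1) be regular and let $s\in\mathcal C$. Formula (3) holds in each of the following cases:*

(i) *there are solutions satisfying (4);*

(ii) *$\nabla f$ and $\nabla_zh(\cdot,\eta)$ are Lipschitz near $\hat z$, uniformly in $\eta$, and there are solutions with $\|z_t-\hat z\|=o(\sqrt t)$;*

(iii) *$f$ is convex, and $\{z\in\mathbb R^n:h(z,\eta)\ge0\}$ is convex for every $\eta\in\mathcal A$.*

**Proof.** The bound $D_+(s)\le\max_\Lambda\int s\,d\lambda$ is [3, Thm. 3.4] for smooth $s$, and it extends to $\mathcal C$ by continuity. For the lower bound fix $\lambda\in\Lambda$.

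Put $L(z)=f(z)-\int h(z,\eta)\,\lambda(d\eta)$. Then $\varphi(ts)\ge L(z_t)-L(\hat z)+t\int s\,d\lambda$ and $\langle\nabla L(\hat z),z_t-\hat z\rangle\ge0$. In cases (i) and (ii) the remainder of the first order expansion of $L$ is $o(t)$, which proves (3).

In case (iii) let $d=z^1-\hat z$. The function $\beta(\eta)=\langle\nabla_zh(\hat z,\eta),d\rangle$ has a positive lower bound on $\mathcal A$. Fix $\varepsilon>0$ and put $\tau(\eta)=t(\varepsilon-s(\eta))/\beta(\eta)$ for $\eta\in\mathcal A$. Since $z_t\to\hat z$, for small $t$ we have
$$h(z_t+\tau(\eta)d,\eta)\ge ts(\eta)+\tau(\eta)\beta(\eta)-o(t)\ge0,$$
uniformly on $\mathcal A$. Convexity and $h(\hat z,\eta)=0$ yield $\langle\nabla_zh(\hat z,\eta),z_t+\tau(\eta)d-\hat z\rangle\ge0$. Therefore
$$\varphi(ts)\ge\langle\nabla f(\hat z),z_t-\hat z\rangle\ge\int\langle\nabla_zh(\hat z,\eta),z_t-\hat z\rangle\,\lambda(d\eta)\ge t\int(s-\varepsilon)\,d\lambda .$$
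Now let $\varepsilon\downarrow0$. ∎

The sets in (iii) are convex if $g$ is jointly quasi-concave and $V$ has an $r$-concave density with $r\ge-1/\dim V$ [9]. Hence (4) is superfluous in the setting of [3, Thm. 3.3], although the Lagrangian need not be convex there.

## 3 Problems with Prescribed Derivatives

### 3.1 Basic Construction

In Sections 3.1–3.3 the decision is $z=(y,x)\in\mathbb R^2$ and the outcome is
$$g(z,V)=y+V_0+xV_1 . \tag{7}$$
One may think of $y$ as cash and of $x$ as a position in a risky asset. After an affine change of scale we may take $[a,b]=[-\frac1{10},\frac1{10}]$. We put $J=[-\frac15,\frac15]$. Functionals act on functions on $J$ through their restrictions to $[a,b]$.

We fix admissible functionals $\rho_-\le\rho_+$ with Lipschitz constant at most 1, and treat two cases together. In the case $\iota=1$ nothing more is assumed. In the case $\iota=0$ both functionals are translation equivariant.

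For a finite measure $\gamma$ on $\mathbb R^2$ define
$$T\gamma(x,\eta)=\gamma\{v:v_0+xv_1\ge\eta\}-\gamma\{v:v_0\ge\eta\},\qquad x\in\mathbb R,\ \eta\in J .$$
A *piece* is a nonnegative measure with a $C^\infty$ density whose support is a compact subset of $\{|v_1|\ge1\}$. Its transform is of class $C^\infty$. Multiplying the coordinate $v_1$ by $R$ changes the transform to $T\gamma(Rx,\eta)$.

The construction rests on a simple observation: a steep line $x\mapsto v_0+xv_1$ crosses $J$ during a very short range of $x$. Two pieces will be used repeatedly.

*Step pieces.* Let $I\subset(0,\infty)$ be a bounded open interval and let $x^*\in I$. Take independent variables $U\in[-1,1]$ and $W\in[D,2D]$ with smooth densities. For large $D$, the law of $(U+x^*W,-W)$ is a piece whose first marginal vanishes on $J$. Its transform takes values in $[-1,0]$. It equals $0$ for $x$ to the left of $I$, and $-1$ for $x$ to the right of $I$.

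*The base piece.* Let $q$ be smooth and even, with $0\le q\le1$, $q=1$ on $[-\frac25,\frac25]$ and $q=0$ outside $[-1,1]$. Let $\kappa$ be a smooth even probability density supported in $\{2\le|v_1|\le3\}$. The transform of $q(v_0)\kappa(v_1)\,dv$ is bounded by 2, vanishes for $|x|\le\frac1{15}$, and equals $\eta$ for $|x|\ge1$. Add twice the step piece for $(\frac1{30},\frac1{15})$ and twice its image under $v_1\mapsto-v_1$. The first marginal of the resulting piece has density 1 on $J$. Its transform $B$ satisfies
$$B\le0,\qquad B=0\ \text{ for }|x|\le\tfrac1{30},\qquad B=\eta-2\ \text{ for }|x|\ge1. \tag{8}$$

The next lemma offers finitely many slack functions, each at a cost slightly above the value assigned to it by $\rho$, and offers nothing below that value.

**Lemma 3.1** *Let $\rho\in\{\rho_-,\rho_+\}$ and $0<\delta\le\frac18$. Let $S$ be a finite set of polynomials with $|s|,|s'|\le\frac14$ on $J$. There are a piece $\gamma$, whose first marginal vanishes on $J$, and a smooth function $F$, equal to zero if $\iota=0$, with the following properties. Both $T\gamma(x,\cdot)$ and $F(x)$ vanish for $x\notin(1,2)$. The functions $A=\eta-2+T\gamma$ and $c=\iota+F$ satisfy:*

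(i) *$c(x)-\rho(A(x,\cdot))\ge\delta$ for all $x\in[1,2]$;*

(ii) *for every $s\in S$ there is $x_s\in(1,2)$ with $A(x_s,\cdot)=s-(1-\iota)\pi_s$ and $c(x_s)=\iota\pi_s$, where $\pi_s=\rho(s)+2\delta$.*

**Proof.** Choose disjoint intervals $I_s=[x_s-2r,x_s+2r]\subset(1,2)$, $s\in S$. Fix $s$. As $|\pi_s|\le\frac12$, the function
$$Q(\eta)=s(\eta)-(1-\iota)\pi_s-\eta+2$$
is positive and has a negative derivative on $J$. It therefore extends to the tail function of a measure on $\mathbb R$ with a smooth, compactly supported density. Let $M$ be the mass of that measure.

Let $W\in[D,2D]$ have a smooth density. Take the image of the product of our measure and the law of $W$ under $(u,W)\mapsto(u-x_sW,W)$. For large $D$ this is a piece whose first marginal vanishes on $J$, and its transform is
$$\mathbb E\,Q\big(\eta-(x-x_s)W\big).$$
This function is nondecreasing in $x$. It equals $0$ for $x\le x_s-r$, equals $Q(\eta)$ for $x=x_s$, and equals $M$ for $x\ge x_s+r$.

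Choose $r'\in(0,r)$ such that the transform is at most $Q+\delta$ for $x\le x_s+r'$. Add $M$ times the step piece for $(x_s,x_s+r')$. The transform of the sum equals $Q$ at $x_s$ and vanishes for $|x-x_s|\ge r$. It is nonpositive for $x\ge x_s+r'$, and thus never exceeds $Q+\delta$.

Let $\gamma$ be the sum of these pieces over $S$. Then $A(x,\cdot)\le s-(1-\iota)\pi_s+\delta$ on $I_s$, and so
$$\rho(A(x,\cdot))\le\iota\pi_s-\delta\qquad(x\in I_s).$$
If $\iota=1$, choose a smooth $c$ that equals $\pi_s$ for $|x-x_s|\le r$, lies between $\pi_s$ and 1 on $I_s$, and equals 1 outside the intervals. If $\iota=0$, take $c=0$. This gives (ii), and (i) on the intervals. Outside them $A\le-1$, whence $c-\rho(A)\ge1$ in both cases. ∎

We now place copies of this construction at all small scales. Fix a sequence of polynomials $s_1,s_2,\dots$ that is dense in $\mathcal C$.

**Lemma 3.2** *Let $p\in\{1,2\}$. Let $e\ge0$ be bounded on $[-1,1]$, with $e(x)\to0$ as $x\to0$. There are a nonnegative measure $\gamma$ with a $C^\infty$ density and a function $f_1$, with $f_1(0)=0$ and with $f_1\equiv0$ if $\iota=0$, such that*
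$$H=T\gamma,\qquad \Delta_\pm(x)=f_1(x)-\rho_\pm(H(x,\cdot))$$
*have the following properties for $|x|\le1$.*

(a) *The mass of $\gamma$ is at most $\frac1{10}$. On $J$, its first marginal has a constant density, which is at most $\frac1{10}$.*

(b) *$H$ and $f_1$ are of class $C^\infty$ for $x\ne0$. For all $i,j\ge0$, the quantities $|x|^{j-p}|\partial_x^j\partial_\eta^iH|$ and $|x|^{j-p}|f_1^{(j)}|$ tend to zero as $x\to0$, uniformly on $J$. For $i+j\le2$ they never exceed $\frac14$.*

(c) *$\Delta_-(x)>0$ for $x\neq0$, and $e(x)|x|^p=o(\Delta_-(x))$ as $x\to0$.*

(d) *There is a sequence $\tau_k\downarrow0$ such that $\Delta_-(x_k)=O(\tau_k)$ implies $\Delta_+(x_k)\ge-o(\tau_k)$.*

(e) *For every $i$ and all small $t>0$ there are positive $\bar x_t\to0$ and numbers $\pi_t=O(t)$ with*
$$H(\bar x_t,\cdot)+(1-\iota)\pi_t=ts_i+o(t),\qquad f_1(\bar x_t)=\iota\pi_t,$$
$$\liminf_{t\downarrow0}\pi_t/t\le\rho_-(s_i),\qquad\limsup_{t\downarrow0}\pi_t/t\le\rho_+(s_i).$$
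*If $p=2$, then also $\|\partial_xH(\bar x_t,\cdot)\|^2=o(t)$.*

**Proof.** Choose $1\ge\theta_1\ge\theta_2\ge\dots>0$ such that $\theta_k|s_i|$ and $\theta_k|s_i'|$ are at most $\frac14$ on $J$ for $i\le k$. Put $\delta_k=\theta_{k+1}/(8k)$. Let $S_k$ consist of the functions $\theta s_i$, where $i\le k$ and $\theta$ runs through a finite $\delta_k$-net of $[0,\theta_k]$.

Apply Lemma 3.1 to $S_k$ and $\delta_k$, once with $\rho_-$ and once with $\rho_+$. Let $K_k\ge1$ bound the masses of both pieces and all derivatives of order at most $k+2$ of the corresponding functions $A$ and $c$, including the functions themselves.

Put $R=60$ and $e_l=\sup\{e(x):0<|x|\le R^{1-l}\}$. Choose $\varepsilon_l\downarrow0$ with $\varepsilon_{l+1}\ge\varepsilon_l/2$ and $e_l/\varepsilon_l\to0$. Set $m_l=\varepsilon_lR^{-pl}$. Next choose $1=l_1<l_2<\cdots$ so that, for $k\ge2$,
$$\frac{e_l}{\varepsilon_l}+\varepsilon_lK_k^2\le\frac{\delta_k}k\quad(l\ge l_k),\qquad K_km_{l_k}\le\frac{\delta_{k-1}m_{l_{k-1}}}{k^2}. \tag{9}$$
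For $l_k\le l<l_{k+1}$ write $k(l)=k$. Let $\gamma_l,F_l,A_l,c_l$ be the objects built from $S_k$ and $\delta_k$, with $\rho_-$ if $l=l_k$ and with $\rho_+$ otherwise.

Let $\gamma$ be the sum, over $l\ge1$, of $m_l-m_{l+1}$ times the base piece and $m_l$ times $\gamma_l$, both stretched by $R^l$ in the coordinate $v_1$. The sum is locally finite, so its density is smooth. Its mass is finite by (9). Take a smooth $\chi$ with values in $[0,1]$ that vanishes for $|x|\le\frac1{30}$ and equals 1 for $|x|\ge1$. Define
$$f_1(x)=\sum_{l\ge1}\big[\iota(m_l-m_{l+1})\chi(R^lx)+m_lF_l(R^lx)\big].$$

For $R^{-l}\le|x|\le R^{1-l}$, relations (8) give
$$\begin{aligned}H(x,\eta)&=m_lA_l(R^lx,\eta)+(m_{l-1}-m_l)B(R^{l-1}x,\eta),\\ f_1(x)&=m_lc_l(R^lx)+\iota(m_{l-1}-m_l)\chi(R^{l-1}x),\end{aligned}\tag{10}$$
where $m_0=m_1$. Since $m_{l-1}\le2R^pm_l$ and $\varepsilon_lK_{k(l)}\to0$, the limits in (b) follow. The numerical bounds in (a) and (b) are obtained by multiplying all $\varepsilon_l$ by one small constant. This changes only a constant factor in the first inequality of (9), which is harmless below.

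Call $[R^{-l},2R^{-l}]$ the $l$-th *slot*. On it the last terms in (10) vanish. Lemma 3.1(i) and $\Delta_-\ge\Delta_+$ then give $\Delta_-\ge\delta_{k(l)}m_l$. The same bound holds for $\Delta_+$ unless $l$ is one of the $l_k$. On the rest of the range in (10) we have $H\le-m_l$ and $f_1\ge\iota m_l$, so that $\Delta_\pm\ge m_l$. Together with (9), this proves (c).

For (d) put $\tau_k=\delta_km_{l_k}/k$. By (9), $\Delta_-\ge k\tau_k$ on the slots $l_j$ with $j\le k$. Thus $x_k$ avoids these slots for large $k$. On the slots $l_j$ with $j>k$ we have $|\Delta_+|\le2K_jm_{l_j}\le2\tau_k/k$. Everywhere else $\Delta_+\ge0$.

For (e) put $t_l=\theta_{k(l)}m_l$, which decreases strictly to zero. Let $t_{l+1}<t\le t_l$ and $k=k(l)\ge i$. Then
$$\frac{\theta_{k+1}}{2R^p}\le \frac t{m_l}\le\theta_k,\qquad\text{and hence}\qquad\delta_km_l=O(t/k)=o(t).$$
Choose $\theta$ in the net with $|\theta-t/m_l|\le\delta_k$. Apply Lemma 3.1(ii) to $s=\theta s_i$, and set $\bar x_t=R^{-l}x_s$ and $\pi_t=m_l\pi_s$. The two identities in (e) follow from (10). Moreover, $\pi_t=t\rho_-(s_i)+o(t)$ if $l=l_k$, and $\pi_t=t\rho_+(s_i)+o(t)$ otherwise. Finally, for $p=2$,
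$$\|\partial_xH(\bar x_t,\cdot)\|^2\le(K_km_lR^l)^2=\varepsilon_lK_k^2m_l\le\delta_km_l=o(t).$$
∎

### 3.2 Almost Lipschitz Solutions

Together with Proposition 2.3, the following theorem characterizes the derivatives of regular problems.

**Theorem 3.3** *Let $\rho_-\le\rho_+$ be admissible, and let $\omega(t)\to\infty$ as $t\downarrow0$. There is a regular problem (1) with outcome (7), benchmark $Y=V_0$, a rectangle $Z$ and a random vector $V$ with a $C^\infty$ density, such that:*

(i) *$D_-=\rho_-$ and $D_+=\rho_+$;*

(ii) *for every $s\in\mathcal C$ and all sufficiently small $t$, every solution of (2) with right hand side $ts$ satisfies $\|z_t-\hat z\|\le t\,\omega(t)$.*

*If $\rho_-$ and $\rho_+$ are translation equivariant, then one can take $f$ linear and $\hat z\in\operatorname{int}Z$.*

**Proof.** By scaling $f$ we reduce to Lipschitz constants at most 1. Take $\iota=0$ in the translation equivariant case and $\iota=1$ otherwise. We may assume that $\omega$ is nonincreasing and $\omega\ge1$. Apply Lemma 3.2 with $p=1$ and $e(x)=1/\omega(|x|)$.

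Complete $\gamma$ to a probability measure by adding $q_0(v_0)\kappa_0(v_1)\,dv$. Here $\kappa_0$ is a smooth even probability density supported in $J$, and $q_0\ge0$ is smooth and constant on $[-\frac25,\frac25]$. By (a), the constant can be chosen so that $V_0$ has density 1 on $J$. The added measure has transform zero for $|x|\le1$. Therefore
$$h(y,x,\eta)=y+H(x,\eta-y)\qquad(|y|\le\tfrac1{10},\ |x|\le1).$$
Define
$$f(y,x)=(1+\iota)y+f_1(x),\qquad Z=\big[-\tfrac{1-\iota}{10},\tfrac1{10}\big]\times[-1,1].$$
By (b), $f$ and $h$ are continuously differentiable, with $h(0,\cdot)=0$ and $\nabla_zh(0,\cdot)=(1,0)$. The differential uniform dominance condition holds at $0$ with $z^1=(\frac1{10},0)$.

If $(y,x)$ is feasible for $ts$, then (b) gives $ts\le H(x,\cdot)+y+|xy|/4$. Apply $\rho_\pm$ to this inequality, using translation equivariance if $\iota=0$, and $y\ge0$ with the Lipschitz bound if $\iota=1$. We get
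$$f(y,x)\ge t\rho_\pm(s)+\Delta_\pm(x)+\iota y-|xy|/4. \tag{11}$$
For $t=0$, (11) and (c) show that $f>0$ at every feasible point other than $0$. So the problem is regular, with $\hat z=0$.

Now let $(y_t,x_t)$ be optimal for $ts$. By Lemma 2.2, $x_t\to0$ and $\varphi(ts)=O(t)$. Also $y_t=O(t)$: for $\iota=0$ we have $y_t=\varphi(ts)$, and for $\iota=1$ this follows from (11). Hence
$$\varphi(ts)\ge t\rho_\pm(s)+\Delta_\pm(x_t)-o(t). \tag{12}$$
The lower sign gives $D_-(s)\ge\rho_-(s)$ and $\Delta_-(x_t)=O(t)$. The upper sign, with $t=\tau_k$ and (d), gives $D_+(s)\ge\rho_+(s)$.

By (e), the point $((1-\iota)\pi_t,\bar x_t)$ has cost $\pi_t$ and satisfies $h=ts_i+o(t)$. Thus $D_\pm(s_i)\le\rho_\pm(s_i)$ for every $i$. All these functionals are Lipschitz, so (i) follows.

Finally, (c) and $\Delta_-(x_t)=O(t)$ give $|x_t|/\omega(|x_t|)=o(t)$ whenever $x_t\ne0$. If $|x_t|>t$, then $\omega(|x_t|)\le\omega(t)$. Therefore $|x_t|+|y_t|=o(t\,\omega(t))$, which proves (ii). ∎

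In the translation equivariant case, $\Lambda$ consists of all probability measures on $[a,b]$, and (3) predicts the derivative $\max s$. The true derivative may instead be $\min s$, the mean of $s$, or the median of $s$. With $\rho_-=\min$ and $\rho_+=\max$, it exists in no nonconstant direction.

These effects occur for actual changes of the benchmark distribution. Indeed, $w'<0$ and $0<w<1$ on $[a,b]$. So for continuously differentiable $s$ and small $t$, the function $w+ts$ is the restriction of a tail function. The same applies to the examples below.

### 3.3 Smooth Data and Bounded Returns

By Theorem 2.4(ii), the rate in Theorem 3.3 is out of reach for smooth data. We show that $\sqrt t$ is then the threshold, even for bounded returns. This time the construction is placed in the benchmark.

**Theorem 3.4** *Let $\mathcal A\subset[a,b]$ be nonempty, closed and nowhere dense. There is a bounded random vector $V$ with a $C^\infty$ density that has the following property. Let $\rho_-\le\rho_+$ be admissible and translation equivariant, and let them depend only on the restriction of their argument to $\mathcal A$. Let $\omega(t)\to\infty$ as $t\downarrow0$. Then there are a benchmark with a $C^\infty$ density, a rectangle $Z$ and a linear objective such that:*

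(i) *problem (1) with outcome (7) is regular and has the active set $\mathcal A$;*

(ii) *$D_-=\rho_-$ and $D_+=\rho_+$;*

(iii) *for every $s\in\mathcal C$ and all sufficiently small $t$, every solution for $ts$ satisfies $\|z_t-\hat z\|\le\sqrt t\,\omega(t)$.*

**Proof.** Take a smooth $\zeta\ge0$ on $\mathbb R$ with zero set $\mathcal A$. Put $\xi=c\exp(-1/\zeta)$, with $\xi=0$ on $\mathcal A$, where $c>0$ is so small that $\xi,|\xi'|\le\frac14$ on $[-1,1]$.

Let $V_0$ have a smooth even density, equal to 1 on $[-\frac25,\frac25]$ and supported in $[-\frac35,\frac35]$. Let $U$ be independent of $V_0$, with a smooth compactly supported density, mean 0 and variance 1. Define
$$V_1=-2\xi(V_0)+\sqrt{2-2V_0-4\xi(V_0)^2}\;U .$$
The first two conditional moments of $V_1$ given $V_0=\eta$ are $M_1(\eta)=-2\xi(\eta)$ and $M_2(\eta)=2-2\eta$. For $\eta\in J$, Taylor's formula gives
$$P[V_0+xV_1\ge\eta]=\tfrac12-\eta+xM_1(\eta)-\tfrac12x^2M_2'(\eta)+O(|x|^3).$$
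Consequently, for $|y|\le\frac1{10}$, $0\le x\le1$ and $\eta\in[a,b]$,
$$G(y,x,\eta)=\tfrac12-\eta+y-2x\xi(\eta)+x^2+O(x|y|+x^3). \tag{13}$$

For $x\ge0$ let $d(x)$ be the largest distance from a point of $\mathcal A$ to the set $\{\eta\in[a,b]:\xi(\eta)=x\}$, with $d(x)=1$ if this set is empty. Since $\mathcal A$ is compact and nowhere dense, the intermediate value theorem gives $d(x)\to0$ as $x\downarrow0$.

Assume again that $\omega\ge1$ is nonincreasing. Apply Lemma 3.2 with $\iota=0$, $p=2$ and
$$e(x)=|x|+d(|x|)+\omega(x^2)^{-2},\qquad e(0)=0 .$$
We use only the function $H$, not the measure that produces it. Define
$$w(\eta)=\tfrac12-\eta-\xi(\eta)^2-H(\xi(\eta),\eta).$$
By (b) and the chain rule, every derivative of the last term is $O(\xi^2\zeta^{-j})$ off $\mathcal A$, for some $j$. It thus vanishes faster than any power of the distance to $\mathcal A$, and $w$ is of class $C^\infty$. The bounds in (b) also give $0<w<1$ and $w'\le-\frac12$ on $J$. Hence $w$ extends to the tail function of a benchmark with a smooth density. By (13),
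$$h(y,x,\eta)=y+(x-\xi(\eta))^2+H(\xi(\eta),\eta)+O(x|y|+x^3). \tag{14}$$
Since $|H(x,\cdot)|\le x^2/4$, the point $0$ is feasible and its active set is $\mathcal A$. Take $f=y$ and $Z=[-\frac1{10},\frac1{10}]\times[0,x^*]$, with a small $x^*>0$.

Let $(y,x)$ be feasible for $ts$. Every point of $\mathcal A$ lies within $d(x)$ of a point where $\xi=x$. We evaluate (14) at the latter point and use $|\partial_\eta H|\le x^2$. Writing $\operatorname{osc}_s$ for the modulus of continuity of $s$, we obtain
$$ts\le y+H(x,\cdot)+t\operatorname{osc}_s(d(x))+Cx|y|+Ce(x)x^2\quad\text{on }\mathcal A .$$
The functionals $\rho_\pm$ see only $\mathcal A$, so
$$y+Cx|y|\ge t\rho_\pm(s)+\Delta_\pm(x)-Ce(x)x^2-t\operatorname{osc}_s(d(x)). \tag{15}$$
By (c) we can choose $x^*$ so that $Cx\le\frac12$ and $Ce(x)x^2\le\frac12\Delta_-(x)$ on $[0,x^*]$. Then (15) with $t=0$ shows that $\hat z=0$ is the only solution. With $z^1=(\frac1{10},0)$, this proves (i).

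For solutions $(y_t,x_t)$ we have $y_t=O(t)$ and $x_t\to0$. The lower sign in (15) gives $\Delta_-(x_t)=O(t)$. Then $e(x_t)x_t^2=o(t)$ by (c), which implies (iii) as in the preceding proof. It also reduces (15) to (12), so that $D_\pm\ge\rho_\pm$ by (d).

For the converse take $\bar x_t$ and $\pi_t$ from (e). Since $|\partial_x^2H|\le\frac14$, we have
$$(\bar x_t-\xi)^2+H(\xi,\eta)\ge H(\bar x_t,\eta)-\big(\partial_xH(\bar x_t,\eta)\big)^2 .$$
Also $\Delta_-(\bar x_t)=O(t)$, and so $\bar x_t^3=o(t)$ by (c). Now (14) and (e) give $h(\pi_t,\bar x_t,\cdot)\ge ts_i-o(t)$. Thus $D_\pm(s_i)\le\rho_\pm(s_i)$ for all $i$, and (ii) follows. ∎

### 3.4 Almost Normal Returns

Our last construction shows that a log-concave density cannot make up for the lack of joint quasi-concavity of $g$. Let $a<0<b$ be arbitrary. Let $Y$ be standard normal, with density $\psi$ and tail function $\Psi$. For a random vector $V$ in $\mathbb R^2$ consider
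$$\min y\quad\text{s.t.}\quad P[y+\langle x,V\rangle\ge\eta]\ge\Psi(\eta)\ \ \forall\eta\in[a,b],\qquad(y,x)\in Z, \tag{16}$$
where $Z\subset\mathbb R^3$ is a small cube centered at $\hat z=(0,1,0)$. Let $\mathcal R$ be the set of admissible functionals satisfying
$$\rho\big(s+(c+d\eta)\psi\big)=\rho(s)+c\qquad\forall c,d\in\mathbb R .$$
This is condition (6) for the gradients of the standard normal model at $\hat z$. All members of $\mathcal R$ are Lipschitz with constant $1/\min_{[a,b]}\psi$.

**Theorem 3.5** *Let $\rho_1,\rho_2,\ldots\in\mathcal R$ and $\varepsilon>0$. There is a smooth function $u$ on $\mathbb R^2$, with all derivatives bounded and $\|u\|_{C^2}\le\varepsilon$, such that $(1+u(v))\psi(v_0)\psi(v_1)$ is a probability density. For $V$ with this density and $Z$ small, problem (16) is regular with solution $\hat z$, and*
$$D_-(s)=\liminf_k\rho_k(s),\qquad D_+(s)=\limsup_k\rho_k(s)\qquad\forall s\in\mathcal C .$$
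*Moreover, there are $\tau_k\downarrow0$ such that $\varphi(\tau_ks)/\tau_k-\rho_k(s)\to0$ for every $s\in\mathcal C$. For small $\varepsilon$ the density is log-concave.*

**Proof.** Write $x=(1+r)(\cos\theta,\sin\theta)$, and now let $J=[a-1,b+1]$. Take $Z$ so small that $|\theta|\le\frac12$ and $(\eta-y)/(1+r)\in J$. We work with signed measures $\gamma$ of total mass zero that have smooth, compactly supported densities. Their transforms are now the functions
$$(\theta,\eta)\mapsto\gamma\{v:v_0\cos\theta+v_1\sin\theta\ge\eta\},\qquad|\theta|\le\tfrac12,\ \eta\in J .$$
We need transforms of two kinds.

First, take a smooth probability measure on the unit disc around $D(-\sin\theta',\cos\theta')$. The mass it gives to the above half-plane passes from 0 to 1 within $O(1/D)$ of $\theta'$. Differences of two such measures give *troughs*. These are transforms with values in $[-1,0]$ that equal $-1$ on a prescribed closed arc and vanish outside a prescribed neighborhood of it.

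Second, let $\alpha$ be a smooth function and rotate the coordinates by $\theta'$. Take $A\in C_c^\infty(\mathbb R)$ with $A''=\alpha$ on $J$. Take $q\in C_c^\infty((D,D+1))$ whose moments of order $0,1,2$ are $0,0,2$. With $\vartheta=\theta-\theta'$, the density $-A'(v_0)q(v_1)$ has the transform
$$\int A\Big(\frac{\eta}{\cos\vartheta}-v_1\tan\vartheta\Big)q(v_1)\,dv_1=\vartheta^2\alpha(\eta)+O(|\vartheta|^3). \tag{17}$$
For large $D$ it vanishes outside a prescribed neighborhood of $\theta'$.

*The perturbation.* Let $I_k=\{2^{-k-1}\le|\theta|\le2^{-k}\}$ and $I_k^\circ=(0.6\cdot2^{-k},\,0.9\cdot2^{-k})$. Let $s_1,s_2,\dots$ be polynomials dense in $\mathcal C$. For $i\le k$ put
$$\alpha_{ki}=s_i-\big(\rho_k(s_i)+\tfrac2k\big)\psi,\qquad\beta_{ki}=\alpha_{ki}+\tfrac1k\psi,$$
so that $\rho_k(\beta_{ki})=-1/k$. Let $K_k\ge1$ bound the $C^1(J)$ norms of the $\beta_{ki}$.

Place transforms (17) with $\alpha=\alpha_{ki}$ on disjoint closed subarcs of $I_k^\circ$, centered at points $\theta_{ki}$. Choose a small $\vartheta_k\in(0,1)$ such that the remainders in (17) are at most $\vartheta^2\psi/k$ in absolute value for $|\vartheta|\le2\vartheta_k$. Add large multiples of troughs that vanish for $|\vartheta|\le\vartheta_k$ and make the sum nonpositive on the parts $|\vartheta|\ge2\vartheta_k$ of these subarcs. We obtain a transform $E_k$, supported in $I_k^\circ$, with two properties:
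$$\text{for each }\theta,\quad E_k(\theta,\cdot)\le\lambda\beta_{ki}\ \text{ for some }i\le k,\ \lambda\in[0,1], \tag{18}$$
$$E_k(\theta_{ki}+\vartheta,\cdot)\ge\vartheta^2\big(\alpha_{ki}-\tfrac1k\psi\big)\quad\text{for }|\vartheta|\le\vartheta_k. \tag{19}$$
Let $P_k\le0$ be a sum of two troughs that equals $-1$ on $I_k$, and vanishes near $0$ and on all $I_j^\circ$ with $j\ne k$. Put
$$H=\sum_{k\ge1}(\varepsilon_kE_k+\pi_kP_k).$$

The positive coefficients are chosen in the order $\varepsilon_1,\varepsilon_2,\pi_1,\varepsilon_3,\pi_2,\dots$. With $t_k=\varepsilon_k\vartheta_k^2$ and $\tau_k=\pi_{k-1}/k$ for $k\ge2$, we require that $\pi_k$ decreases and that
$$\pi_k\le\frac{t_{k+1}}k,\qquad K_{k+1}\varepsilon_{k+1}\le\frac{\tau_k}k\ \ (k\ge2),\qquad K_k^2\varepsilon_k\le\frac{c_0}k. \tag{20}$$
Here $c_0\in(0,1)$ is a small constant depending only on $a$ and $b$. It follows that $t_{k+1}\le\tau_k\le t_k$ for $k\ge2$.

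We also require that the densities producing $\varepsilon_kE_k$ and $\pi_kP_k$, divided by $\psi(v_0)\psi(v_1)$, have $C^{k+2}$ norms at most $2^{-k-1}\min\{\varepsilon,\frac12\}$. This is possible because their supports are compact. The sum of these quotients is the function $u$. For small $\varepsilon$, the Hessian of the logarithm of the density is close to minus the identity, which gives log-concavity. The constraint function is smooth and equals
$$h(z,\eta)=(y+r\eta)\psi(\eta)+O(y^2+r^2)+H\Big(\theta,\frac{\eta-y}{1+r}\Big). \tag{21}$$

*Lower estimates.* Let $z$ be feasible for $s\in\mathcal C$, with $\theta\in I_k$. In this paragraph $C$ denotes constants depending only on $a$ and $b$. By (18) and (21), for some $i\le k$ and $\lambda\in[0,\varepsilon_k]$,
$$s\le(y+r\eta)\psi+\lambda\beta_{ki}-\pi_k+C(y^2+r^2+K_k^2\lambda^2).$$
Evaluating this at $a<0$ and at $b>0$ gives $|r|\le C(|y|+\|s\|+K_k\lambda)$, if $Z$ is small. We insert this bound and apply $\rho_k$. For small $c_0$, the term $-\lambda/k$ absorbs $CK_k^2\lambda^2$. Since $\psi\le1$, we get
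$$y\ge\rho_k(s)+\pi_k-C(y^2+\|s\|^2). \tag{22}$$
If the term $H$ is absent, as it is for $\theta=0$, the same argument gives
$$|r|\le C(|y|+\|s\|),\qquad y\ge\rho(s)-C(y^2+\|s\|^2)\quad\forall\rho\in\mathcal R. \tag{23}$$

For $s=0$ and small $Z$, (22) and (23) show that $\hat z$ is the only feasible point with $y\le0$. As $\partial_yh(\hat z,\cdot)=\psi>0$, the problem is regular. Solutions for $ts$ have $y=O(t)$ and $\theta\to0$. Hence $D_-(s)\ge\liminf_k\rho_k(s)$.

Now consider a solution for $\tau_ks$, with $k$ large. It cannot have $\theta\in I_j$ with $j<k$, because then $\pi_j\ge k\tau_k$ and (22) contradicts $y=O(\tau_k)$. If $\theta\in I_k$, we use (22). In the remaining cases $H\le\tau_k/k$ by (18) and (20), and we use (23) with $\rho_k$ and the right hand side $\tau_ks-\tau_k/k$. Thus
$$\varphi(\tau_ks)\ge\tau_k\rho_k(s)-o(\tau_k). \tag{24}$$

*Upper estimate.* Fix $i$, and let $t_{k+1}\le t\le t_k$ with $k\ge i$ large. Take
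$$\theta=\theta_{ki}+\sqrt{t/\varepsilon_k},\qquad r=0,\qquad y=t\big(\rho_k(s_i)+3/k\big).$$
By (19) and (20), $H(\theta,\cdot)\ge ts_i-y\psi-t/k$ on $J$. Then (21) gives $h\ge ts_i-o(t)$. Using the density of the $s_i$ and the uniform Lipschitz bounds, we conclude that for every $s\in\mathcal C$,
$$\varphi(ts)\le t\rho_k(s)+o(t)\qquad(t_{k+1}\le t\le t_k,\ k\to\infty).$$
Together with (24) and the lower bound for $D_-$, this proves all assertions. ∎

Directional derivatives determine limit laws through the delta method [11]. Let $\varphi_N$ be the optimal value of (16) when the benchmark distribution is replaced by the empirical distribution of $N$ independent copies of $Y$. Let $\mathbb B(\eta)$ be a Brownian bridge evaluated at $\Psi(\eta)$.

**Corollary 3.6** *There is a single problem as in Theorem 3.5, with a log-concave density, such that for every $\rho\in\mathcal R$ a subsequence of $\sqrt N\varphi_N$ converges in distribution to $\rho(\mathbb B)$. In particular, $\sqrt N\varphi_N$ does not converge in distribution.*

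**Proof.** The family $\mathcal R$ is equi-Lipschitz on a separable space, so it is separable and metrizable under pointwise convergence. Apply Theorem 3.5 to a sequence that has every member of $\mathcal R$ as a cluster point.

Given $\rho$, pass to a subsequence with $\rho_k\to\rho$, and put $N_k=\lceil\tau_k^{-2}\rceil$. By Lemma 2.2, $\sqrt{N_k}\,\varphi(\sigma_k/\sqrt{N_k})\to\rho(s)$ whenever bounded functions $\sigma_k$ converge uniformly to $s\in\mathcal C$. Donsker's theorem and the extended continuous mapping theorem give the first assertion.

Both $s\mapsto s(0)/\psi(0)$ and
$$s\mapsto\max\Big\{\int s\,d\lambda:\ \lambda\ge0,\ \int\psi\,d\lambda=1,\ \int\eta\,\psi\,d\lambda=0\Big\}$$
belong to $\mathcal R$. The first gives a centered normal law. The second gives the maximum of a family of distinct centered normal variables, which has a positive mean. So the subsequential limits differ. ∎
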